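# One-hidden-layer Heaviside networks in several variables miss the Sobolev rate when $p<2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Networks with $n$ hidden Heaviside or ReLU$^k$ perceptrons are known to approximate the unit ball of the Sobolev space $W^s_p$ in $d$ variables with $\mathcal L_p$ error $O(n^{-s/d})$, provided that $p\ge2$ and $s\le k+(d+1)/2$. It is shown that the condition $p\ge2$ is necessary. For $d\ge2$, $k\ge0$ and $1\le p<2$ there is $\gamma=\gamma(d,k,p)>0$ such that, for every $s>0$, the worst-case error of one-hidden-layer networks is at least $c\,n^{-s/(d+\gamma)}$. No restriction is placed on the weights or biases. The value of $\gamma$ obtained is small, and the exact exponent is not determined.

**Keywords:** One-hidden-layer network, Heaviside function, ReLU, integral formula, numerical quadrature, Sobolev space, bounded variation, lower bound, entropy.

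## 1 Introduction

Kainen, Kůrková and Vogt [7], extending [9], represented smooth compactly supported functions of $d$ variables in the form

$$f(x)=\int_{S^{d-1}\times\mathbb R}w_f(e,b)\,\vartheta(e\cdot x+b)\,de\,db,$$

where $\vartheta$ is the Heaviside function. A finite network replaces the weight $w_f$ by a measure with $n$ atoms. They proposed to study networks as quadrature rules for this integral, with the error measured in $\mathcal L_p$, $1\le p<\infty$. How accurate is the best such rule?

For functions with $s$ derivatives in $\mathcal L_p$ the benchmark is $n^{-s/d}$. Splines attain it for every $p$. For integer $s$, so do networks with the logistic activation (Mhaskar [13]). For Heaviside and ReLU$^k$ units, and $s\le k+(d+1)/2$, it was obtained for $p=2$ by DeVore, Oskolkov and Petrushev [4] and Petrushev [15]. Uniform approximation was treated by Yang and Zhou [19], and all $p\ge2$ by Mao, Siegel and Xu [12].

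These results leave open the range $p<2$, which includes mean approximation of functions of bounded variation. Related recent estimates are in [6], [10] and [18]. As far as we know, the lower bounds available for unrestricted networks in this problem are of order $(n\log n)^{-s/d}$, by counting sign patterns (see, e.g., [11], [12]), and of order $n^{-k-1}$, by saturation. For $s\le d(k+1)$ neither excludes the benchmark.

We prove that for $d\ge2$ and every $1\le p<2$ the benchmark is missed by a power of $n$.

The hard targets are concentrated near a line segment, whereas plane waves extend across the whole domain. When $p<2$, an error spread over a large set is expensive. The difficulty is that the error of a well-chosen quadrature need not be spread out. Lattices, for instance, have far smaller discrepancy with respect to half-planes in the mean than in the mean square (Beck and Chen [1]). We show that networks concentrated on small sets are too few to fit all the targets.

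## 2 Preliminaries

### 2.1 Perceptron networks and Sobolev classes

Fix integers $d\ge2$ and $k\ge0$, and put $\vartheta_k(t)=t^k\vartheta(t)$. Thus $\vartheta_0$ is the Heaviside function and $\vartheta_1$ is the ReLU. Let $\mathcal N_n$ be the set of functions

$$g(x)=\sum_{i=1}^n w_i\,\vartheta_k(e_i\cdot x+b_i),\qquad e_i\in S^{d-1},\quad w_i,b_i\in\mathbb R. \tag{1}$$

By homogeneity, nothing is lost by normalizing the input weights $e_i$.

We write $W^s_p(\mathbb R^d)$ for the Sobolev space, with the Slobodeckij norm if $s$ is not an integer. The space of restrictions to $\Omega$ is $W^s_p(\Omega)$. The error of best approximation is

$$E_n(f)_p=\inf_{g\in\mathcal N_n}\|f-g\|_{\mathcal L_p(\Omega)}.$$

### 2.2 Hyperplanes, entropy, and conventions

Points of $\mathbb R^d$ are written $x=(x',x_d)$. A hyperplane is *vertical* if it is parallel to the $x_d$-axis. Any other hyperplane has an equation $x_d+a\cdot x'+b=0$, and $z=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ are its *coordinates*. The ball of radius 10 about the origin is denoted by $\mathbb B$.

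We use two standard facts about Shannon entropy $H$ (see [3]). First, if $\mu$ is a random probability vector, Pinsker's inequality gives

$$H(\mathbb E\mu)-\mathbb EH(\mu)\ge\tfrac12\,\mathbb E\|\mu-\mathbb E\mu\|_1^2. \tag{2}$$

Second, suppose that $M$ independent uniform signs can be guessed from a random variable $\mathcal S$ with average error probability at most $1/10$. By Fano's inequality and concavity, $\mathcal S$ then takes at least $2^{M/2}$ values.

The symbols $C$, $c$ and $\lesssim$ refer to constants independent of $n$ and of the small parameters $\delta$ and $L$ used below. A quantity is *negligible* if it is $O(\delta^N)$ for every $N$.

## 3 Approximation by perceptron networks with finitely many hidden units

### 3.1 The Lower bound theorem

**Theorem 1** *Let $d\ge2$, $k\ge0$ and $1\le p<2$. There is $\gamma=\gamma(d,k,p)>0$ with the following property. For every nonempty bounded open $\Omega\subset\mathbb R^d$ and every $s>0$ there is $c>0$ such that, for all $n\ge1$,*

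$$\sup\big\{E_n(f)_p:\ f\in C_c^\infty(\Omega),\ \|f\|_{W^s_p(\mathbb R^d)}\le1\big\}\ \ge\ c\,n^{-s/(d+\gamma)}.$$

The special case $s=p=1$ shows that functions of bounded variation cannot be approximated in the mean at the rate $n^{-1/d}$.

For $p\ge2$, $0<s\le k+(d+1)/2$ and $\Omega$ a ball, it is proved in [12] that $E_n(f)_p\le Cn^{-s/d}\|f\|_{W^s_p(\Omega)}$. Hence we obtain a dichotomy.

**Corollary 1** *Let $d\ge2$, let $\Omega$ be a ball, and let $1\le p<\infty$ and $0<s\le k+(d+1)/2$. Then $E_n(f)_p=O(n^{-s/d})$ uniformly on the unit ball of $W^s_p(\Omega)$ if and only if $p\ge2$.*

The loss also occurs for individual functions.

**Corollary 2** *In the setting of Theorem 1, let $\alpha>s/(d+\gamma)$. Then $\sup_n n^\alpha E_n(f)_p=\infty$ for all $f$ in a residual subset of $W^s_p(\Omega)$.*

**Proof.** The sets $\{f:\sup_n n^\alpha E_n(f)_p\le m\}$ are closed. Suppose one of them had an interior point. Then $\mathcal N_n-\mathcal N_n\subset\mathcal N_{2n}$ would give $E_{2n}(f)_p\lesssim n^{-\alpha}$ on the unit ball, contrary to Theorem 1. □

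Theorem 1 follows from a statement about rows of small bumps.

**Theorem 2** *Let $d\ge2$, $k\ge0$ and $1\le p<2$. There are $\gamma,c>0$ and $\eta\in C_c^\infty(\mathbb R^d)$ with the following property. For every sufficiently small $\delta$ there are points $x_1,\dots,x_M$ on the $x_d$-axis, $M\le1/\delta$, and signs $\varepsilon_j$ such that the terms of*

$$f_\varepsilon(x)=\sum_{j=1}^M\varepsilon_j\,\eta\Big(\frac{x-x_j}{\delta}\Big) \tag{3}$$

*have disjoint supports inside $\mathbb B$, and*

$$\|f_\varepsilon-g\|_{\mathcal L_p(\mathbb B)}>c\,\delta^{(d-1)/p}\qquad\text{for all } g\in\mathcal N_n,\ n\le\delta^{-d-\gamma}.$$

**Proof of Theorem 1.** After a translation and dilation we may assume $\mathbb B\subset\Omega$. We have $\|f_\varepsilon\|_{W^s_p}\lesssim\delta^{-s+(d-1)/p}$, directly for integer $s$ and by interpolation otherwise. Normalize $f_\varepsilon$ and take $\delta=\min(\delta_0,n^{-1/(d+\gamma)})$ with $\delta_0$ small. □

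The proof of Theorem 2 has three parts. Sections 3.2 and 3.3 construct a localized version of the operator $f\mapsto w_f$. It maps a network to a function that almost vanishes on most of the parameter space. When $p<2$, the image of a good approximant of (3) is essentially a sum of few functions carried by thin strips. Section 3.4 shows that if such a sum almost vanishes at most points, then its partial sums are predictable from little information. In Section 3.5 one partial sum reveals the signs $\varepsilon_j$, which cannot be so predicted.

### 3.2 Output weights tested against smooth functions

The individual weights in (1) are not controlled by any norm of $g$. The following lemma is a substitute. The idea of separating finitely many points by one random projection appears in a related form in [2].

**Lemma 1** *Let $F\in C^\infty(S^{d-1}\times\mathbb R)$ vanish for $|b|\ge3$ and satisfy $F(-e,-b)=(-1)^{k+1}F(e,b)$. Then for every network (1),*

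$$\Big|\sum_i w_iF(e_i,b_i)\Big|\le Cn^C\,\|F\|_{C^{k+1}}\,\|g\|_{\mathcal L_1(\mathbb B)},\qquad C=C(d,k).$$

**Proof.** Normalize $\|F\|_{C^{k+1}}=1$. Using an even partition of unity in $e$ and a rotation, we may assume that $F$ is supported on hyperplanes with coordinates $|a|\le1/10$, $|b|\le4$.

Almost everywhere, $\vartheta_k(-t)=(-1)^{k+1}\vartheta_k(t)+(-t)^k$. After merging equal hyperplanes we can therefore write

$$g(x)=\sum_{i=1}^m\tilde w_i\,\vartheta_k(x_d+a_i\cdot x'+\tilde b_i)+P(x)+V(x'),\qquad m\le n.$$

Here the $z_i=(a_i,\tilde b_i)$ are distinct, $P$ is a polynomial of degree at most $k$, and $V$ collects the vertical units. By the parity of $F$, the sum to be estimated is $\sum\tilde w_i\tilde F(z_i)$, where

$$\tilde F(a,b)=(1+|a|^2)^{k/2}\,F\Big(\frac{(a,1)}{\sqrt{1+|a|^2}},\frac{b}{\sqrt{1+|a|^2}}\Big).$$

Let $\mu=c/n^2$. Choose $x_0'$ in the unit ball of $\mathbb R^{d-1}$, at distance at least $\mu$ from the vertical hyperplanes, so that the numbers $t_i=a_i\cdot x_0'+\tilde b_i$ satisfy

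$$|t_i-t_j|\ge\mu|z_i-z_j|\quad\text{for all }i,j. \tag{4}$$

This is possible because each of the $O(n^2)$ conditions excludes a set of measure $O(\mu)$.

Number the hyperplanes from bottom to top along the line $x'=x_0'$. For $0\le i\le m$, let $P_i$ be the polynomial that equals $g$ near this line, above hyperplane $i$ and below hyperplane $i+1$. Then $P_i-P_{i-1}=\tilde w_i(x_d+a_i\cdot x'+\tilde b_i)^k$.

By the multinomial theorem there is a unique bilinear pairing of polynomials of degree at most $k$ with

$$[\,Q,\ (x_d+a\cdot x'+b)^k\,]=Q(a,b).$$

Let $Q_i$ be the Taylor polynomial of degree $k$ of $\tilde F$ at $z_i$, and let $Q_0=Q_{m+1}=0$. Summation by parts gives

$$\sum_i\tilde w_i\tilde F(z_i)=\sum_{i=0}^m[Q_i-Q_{i+1},P_i].$$

In a nonzero term, $z_j\in\operatorname{supp}\tilde F$ for $j=i$ or $j=i+1$. Put $\ell=\min(1,|z_i-z_{i+1}|)$, with $\ell=1$ if $i\in\{0,m\}$. Pass to the variables $(z-z_j)/\ell$ and $(x',u)$, where $u=(x_d+a_j\cdot x'+\tilde b_j)/\ell$. The original pairing is $\ell^{-k}$ times the pairing in the new variables. In these variables $Q_i-Q_{i+1}$ has coefficients $O(\ell^{k+1})$, by Taylor's theorem. So the term is at most $C\ell$ times the largest coefficient of $P_i$ as a polynomial in $(x',u)$.

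By (4), for the appropriate sign, the region $|x'-x_0'|<\mu/4$, $0<\pm u<\mu/2$ meets no hyperplane, and $g=P_i$ there. The region lies in $\mathbb B$. By equivalence of norms on polynomials, the coefficients of $P_i$ are at most

$$C\mu^{-C}\int|P_i|\,dx'du\le C\mu^{-C}\ell^{-1}\|g\|_{\mathcal L_1(\mathbb B)},$$

where the integral is over that region. Summing over $i$ finishes the proof. □

### 3.3 An integral operator that locates hidden units

Let $0<\gamma<1/4$; its value is fixed in Section 3.5. Put

$$K=\delta^{-\gamma},\qquad L=K\delta,\qquad \rho=K^{2d+3}.$$

Fix the following real, even, smooth functions.

- $\varphi$ is a Schwartz function on $\mathbb R^{d-1}$ with $\hat\varphi(\xi)=1$ for $|\xi|\le4$ and $\hat\varphi(\xi)=0$ for $|\xi|\ge5$.
- $\sigma$ is a Schwartz function on $\mathbb R$ with $\hat\sigma=1$ on $[-1,1]$ and $\hat\sigma=0$ off $[-2,2]$.
- $\chi(t)=\sum_l c_le^{ilt}$ is nonzero, $2\pi$-periodic, and supported within $1/2$ of the odd multiples of $\pi$.
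- $\zeta=1$ on $[-1/2,1/2]$ and $\zeta=0$ off $[-1,1]$.

With $\mathbf e=(1,0,\dots,0)\in\mathbb R^{d-1}$, define

$$\Phi^\infty(y',v)=\int_{\mathbb R}|t|^{d-1}\hat\varphi\big(t(Ky'-\mathbf e)\big)\,\chi(t)\,\hat\sigma(t/\rho)\,e^{-itv/\delta}\,dt,$$

$$\Phi(y',v)=\zeta(v/L)\,\Phi^\infty(y',v),\qquad \psi=\delta^{k+1-d}\,\partial_v^{k+1}\Phi .$$

For $z=(a,b)\in[0,1]^d$ let

$$Uu(z)=\int u(y)\,\psi(y',y_d+a\cdot y'+b)\,dy.$$

Norms of $Uu$ are taken over $[0,1]^d$.

**Lemma 2** *There is $C_0=C_0(d,k)$ such that the following hold for small $\delta$.*

*(a) $\psi(y',v)=0$ unless $|y'|\le3/K$ and $|v|\le L$. Moreover,*

$$|\psi|+\delta|\nabla\psi|\lesssim K^{C_0}\delta^{-d},\qquad \|Uu\|_2^2\lesssim K^{C_0}\delta^{1-d}\|u\|_2^2 .$$

*(b) If $u(y)=0$ for $|y_1|>K^{-2}$, then $\|Uu\|_1\lesssim\delta^{1-d}\|u\|_1$ and $\|Uu\|_2^2\lesssim\delta^{1-d}\|u\|_2^2$.*

*(c) There is a fixed nonzero real Schwartz function $\psi_0$ such that $\psi(y',v)-\delta^{-d}\psi_0(v/\delta)$ is negligible, uniformly for $|y'|\le\delta$ and $v\in\mathbb R$.*

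*(d) If $g\in\mathcal N_n$, $n\le K\delta^{-d}$ and $\|g\|_{\mathcal L_1(\mathbb B)}\lesssim1$, then $Ug$ is uniformly negligible outside a set of measure $O(K^{-2})$.*

**Proof.** On the support of the integrand, $5/2\le|t|\le2\rho$ and $|Ky'-\mathbf e|\le2$. This gives the support and the pointwise bounds in (a).

Each integration by parts in $t$ gains a factor $\delta/|v|$. Hence $\Phi-\Phi^\infty$ is negligible in every Schwartz seminorm, and we may replace $\Phi$ by $\Phi^\infty$ in the norm estimates. The resulting kernel is $\delta^{-d}\int m(y',t)e^{-itv/\delta}dt$, where

$$m(y',t)=(-it)^{k+1}|t|^{d-1}\hat\varphi\big(t(Ky'-\mathbf e)\big)\chi(t)\hat\sigma(t/\rho).$$

Apply Plancherel's theorem in $b$, in $a$ and in $y_d$. The squared $\mathcal L_2$ norm of the transform of $u$ is then at most

$$C\delta^{1-d}\,\sup\big(|m(y',t)|^2|t|^{1-d}\big)\,\|u\|_2^2,$$

with the supremum taken over all $t$ and those $y'$ that occur in the support of $u$. This completes (a).

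If $|y_1|\le K^{-2}$, then $m$ vanishes for $|t|>6$, and $m$ and its $t$-derivatives are bounded. The kernel is then $O(\delta^{-d}(1+|v|/\delta)^{-2})$, and (b) follows.

If $|y'|\le\delta$, then $m=(-it)^{k+1}|t|^{d-1}\chi(t)$ for $|t|\le4$, and $m=0$ otherwise. This gives (c).

For (d), fix $z=(a,b)$. Let $F(e,\bar b)$ be the value at $z$ of $U$ applied to $\vartheta_k(e\cdot y+\bar b)$. Integration by parts in $y_d$ gives

$$F(e,\bar b)=(-1)^{k+1}k!\,\delta^{k+1-d}e_d^{k+1}\int_{e\cdot y+\bar b=0}\Phi(y',y_d+a\cdot y'+b)\,dS(y).$$

Thus $F$ satisfies the hypotheses of Lemma 1, and $Ug(z)=\sum w_iF(e_i,b_i)$.

Replacing $\Phi$ by $\Phi^\infty$ changes $F$ negligibly in $C^{k+1}$. Consider the hyperplane with coordinates $z+(a^*,b^*)$. The substitution $\xi=t(Ky'-\mathbf e)$ shows that the integral of $\Phi^\infty$ over it is $|e_d|^{-1}$ times

$$(2\pi)^dK^{1-d}\rho\ \varphi\Big(\frac{a^*}{K\delta}\Big)\sum_lc_l\,\sigma\big(\rho(l+u)\big),\qquad u=\frac{a^*_1/K+b^*}{\delta}. \tag{5}$$

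Let $\mathcal P$ be the set of $(a^*,b^*)$ such that $|a^*|\le K^2\delta$ and $\rho|l+u|\le K$ for some $|l|\le K$. Its measure is

$$|\mathcal P|\lesssim (K^2\delta)^{d-1}\cdot K\cdot K\delta/\rho=K^{-3}\delta^d.$$

The function $\zeta(|a^*|/(K^2\delta))\sum_{|l|\le K}\zeta(\rho(l+u)/K)$ is a smooth cutoff supported in $\mathcal P$. Its derivatives are bounded by powers of $1/\delta$. Let $F^1$ be $F$ multiplied by one minus this cutoff.

Where the cutoff differs from 1, each term of (5) has at least one of $|a^*|/(K\delta)$, $|l|$, $\rho|l+u|$ larger than $K/2$. So (5) and its derivatives are negligible there, even after multiplication by any polynomial in $(a^*,b^*)$. The change of variables to $(e,\bar b)$ introduces only polynomially bounded factors, since $|e_d|^{-1}\lesssim1+|a^*|$. Hence $F^1$ is negligible in $C^{k+1}$. By Lemma 1, $\sum w_iF^1(e_i,b_i)$ is negligible.

It follows that $Ug(z)$ is negligible unless some unit has coordinates in $z+\mathcal P$. The set of such $z$ has measure at most $n|\mathcal P|\lesssim K^{-2}$. □

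### 3.4 Random systems of strips

This subsection does not involve networks. Let $L\to0$, and let $\lambda\ge L^{-c}$ for a fixed $c>0$. Every power of $\log(1/L)$ is then smaller in order than every positive power of $\lambda$.

Let $Y$ be a finite set with $|Y|\le L^{-C}$. To each $y\in Y$ belong a *slope* $t_y\in[-1,1]$, a *strip*

$$S_y=\{(a,b)\in\mathbb R^2:\ |b+at_y+u_y|\le L\},$$

and a measurable function $\psi_y:[0,1]^2\to[-1,1]$ that vanishes off $S_y$.

An $(A,T)$*-hierarchy* is a sequence of nested partitions $\mathcal D_0,\dots,\mathcal D_T$ of $Y$ into *cells*, with $\mathcal D_0$ the finest. With $\alpha_l=L\lambda^{A^{l+1}}$, we require that

- $\alpha_T\le1$;
- slopes in one cell of $\mathcal D_l$ differ by at most $\alpha_l$;
- for $l\ge1$, slopes in different cells of $\mathcal D_l$ differ by at least $\alpha_l/\lambda^4$.

The *parent* of a cell of $\mathcal D_l$ is the cell of $\mathcal D_{l+1}$ that contains it.

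Let $\omega$ be a random multiset of at most $\lambda/L$ elements of $Y$, with an arbitrary distribution. Let $z$ be uniform on $[0,1]^2$ and independent of $\omega$. For $J\subset Y$ put

$$X_J(z)=\sum_{y\in\omega,\ y\in J}\psi_y(z).$$

A *sketch* is a function $\mathcal S$ of $\omega$ that takes at most $\exp(o(1/L))$ values.

**Proposition 1** *For every $\kappa\in(0,1]$ there are integers $A\ge5$ and $T\ge1$ with the following property. Suppose that $Y$ carries an $(A,T)$-hierarchy and that*

$$\mathbb P\big(|X_Y(z)|>\tfrac1{100}\big)=o(\lambda^{-\kappa}).$$

*Let $J$ be a union of cells of $\mathcal D_T$. Then there are a sketch $\mathcal S$ and numbers $x(\mathcal S,z)$ such that, for all pairs $(\mathcal S,z)$ outside a set of probability $o(1)$,*

$$\mathbb P\big(|X_J(z)-x(\mathcal S,z)|>\tfrac1{10}\ \big|\ \mathcal S,z\big)\le\tfrac3{100}.$$

We first construct a sketch that makes distant cells nearly independent. Given $(\mathcal S,z)$, let $N_I$ be the number of $y\in\omega$ with $y\in I$ and $z\in S_y$. A family of random variables $(f_I)_{I\in\mathcal D_l}$ is *local with bound $\Lambda$* if $f_I$ depends only on these $N_I$ elements and

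$$|f_I|\le\Lambda(N_I+\mathbb EN_I).$$

A tuple $(I_0,\dots,I_m)$ of cells of $\mathcal D_l$ is *isolated* if the parent of $I_0$ contains none of $I_1,\dots,I_m$. In these definitions, and in (6) below, expectations are conditional on $(\mathcal S,z)$.

**Lemma 3** *Given integers $m_0,B\ge1$, there is $A\ge5$ such that for every fixed $T$ and every $(A,T)$-hierarchy there is a sketch $\mathcal S$ with the following properties. For $(\mathcal S,z)$ outside a set of probability $o(1)$, we have $N_Y\le\lambda^3$ almost surely, and*

$$\sum_{(I_0,\dots,I_m)\ \mathrm{isolated}}\big|\operatorname{Cov}\big(f^0_{I_0},\ f^1_{I_1}\cdots f^m_{I_m}\big)\big|\le\lambda^{-B} \tag{6}$$

*for all $l<T$, all $1\le m\le m_0$, and all local families $f^0,\dots,f^m$ on $\mathcal D_l$ with bound $\lambda^4$.*

Removing correlations by conditioning, with entropy as a potential, is the "pinning" or "correlation rounding" method of [14] and [17]. Recovering symbols from a sparse random sample through local relations is the idea of Katz and Trevisan [8]. Here the saving comes from the small intersections of transversal strips.

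**Proof.** *Crowded points.* Let $S_y^*$ be the strip with the same axis as $S_y$ and three times its width.

For fixed $\omega$, keep each element independently with probability $\lambda^{-2}$. As $z$ varies, there are at most $L^{-C}$ different multisets $\{y\in\omega:z\in S_y^*\}$. Each one with more than $\lambda^3$ elements is missed with probability at most $e^{-\lambda}$. So there is a choice of at most $2/(\lambda L)$ elements that meets all these large multisets. (This is the usual $\varepsilon$-net argument [5].)

Record such a choice as the initial sketch. Let $\Theta$ be $[0,1]^2$ with the recorded strips $S^*_y$ removed. Then $|\Theta|\ge1-12/\lambda$, and each $z\in\Theta$ lies in $S_y^*$ for at most $\lambda^3$ elements of $\omega$.

*Tiles.* Fix $l<T$ and $1\le m\le m_0$. Put $\alpha=\alpha_l$ and $\beta=\alpha_{l+1}/\lambda^4$. For $I\in\mathcal D_l$ choose a slope $t_I$ that occurs in $I$. The *tiles* of $I$ are the parallelograms

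$$iL/\alpha\le a<(i+1)L/\alpha,\qquad i'L\le b+at_I<(i'+1)L\qquad(i,i'\in\mathbb Z)$$

that meet $[0,1]^2$. Each has area $L^2/\alpha$. Two tiles whose cells have different parents intersect in area at most $L^2/\beta$.

The *label* of a tile $Q$ of $I$ is the multiset of $y\in\omega$ with $y\in I$ and $S_y\cap Q\ne\emptyset$. For such $y$ we have $Q\subset S_y^*$, because $b+at_y$ varies by at most $2L$ on $Q$. Call $Q$ *occupied* if it meets $\Theta$ and its label is nonempty. It follows that

- the label of an occupied tile has at most $\lambda^3$ elements;
- a point of $\Theta$ lies in at most $\lambda^3$ occupied tiles;
- the areas of the occupied tiles add up to at most $12\lambda$.

Let $\Pi$ be the set of pairs $(Q,o)$, where $Q$ is a tile and $o$ is a nonempty multiset of at most $\lambda^3$ elements of $Y$. Then $\log|\Pi|\lesssim\lambda^3\log(1/L)$.

Let $\omega_I(z)$ be the label of the tile of $I$ that contains $z$. For $\mathcal S$ refining the initial sketch and $z\in\Theta$, define

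$$\Delta_{l,m}(\mathcal S,z)=\sum_{\mathrm{isolated}}\ \sum_{o_0,\dots,o_m\ne\emptyset}\Big|\operatorname{Cov}\Big(1_{\omega_{I_0}(z)=o_0},\ \prod_{j=1}^m1_{\omega_{I_j}(z)=o_j}\ \Big|\ \mathcal S\Big)\Big|.$$

Put $\epsilon=\lambda^{-B-8m_0-9}$. We shall refine $\mathcal S$ until

$$\mathbb E\int_\Theta\Delta_{l,m}\,dz\le\epsilon\qquad\text{for all }l,m. \tag{7}$$

*One refinement.* Suppose that (7) fails for some $l,m$. Define $\xi\in\mathbb R^\Pi$ by $\xi_{Q,o}=|Q|$ if $Q$ is occupied with label $o$, and $\xi_{Q,o}=0$ otherwise. Then $\|\xi\|_1\le12\lambda$. Put $\bar\xi=\mathbb E[\xi\mid\mathcal S]$.

For a tile $Q$ of $I_0$ define

$$\Gamma_{Q,o}=\frac1{|Q|}\sum_{Q_1,\dots,Q_m}\int_{\Theta\cap Q\cap Q_1\cap\dots\cap Q_m}\operatorname{sgn}(z)\,dz.$$

The sum is over occupied tiles whose cells $I_1,\dots,I_m$ make $(I_0,\dots,I_m)$ isolated. The integrand is the sign of the covariance in $\Delta_{l,m}$ for these cells, with $o_0=o$ and with $o_j$ the label of $Q_j$. Then $|\Gamma_{Q,o}|\le\lambda^{3m}$, and

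$$\mathbb E\langle\xi-\bar\xi,\Gamma\rangle=\mathbb E\int_\Theta\Delta_{l,m}\,dz>\epsilon. \tag{8}$$

Next we approximate $\Gamma$ by a vector with a short description. Fix $\omega$ and put

$$\theta=(L/\alpha)\,\epsilon^2\lambda^{-6m-10}.$$

Form $m$ independent random lists, each containing every occupied tile independently with probability $\theta$. Let $\tilde\Gamma_{Q,o}$ be $\theta^{-m}$ times the part of $\Gamma_{Q,o}$ in which each $Q_j$ belongs to the $j$-th list. This is an unbiased estimate of $\Gamma_{Q,o}$.

Two of its terms are independent unless they have the same $Q_j$ for some $j$. In that case their covariance is at most $\theta^{-m}$ times the product of the absolute values of the corresponding terms of $\Gamma_{Q,o}$. The terms of $\Gamma_{Q,o}$ have total absolute value at most $\lambda^{3m}$. Those with a prescribed $Q_j$ have total absolute value at most $\lambda^{3m}|Q\cap Q_j|/|Q|\le\lambda^{3m}\alpha/\beta$. Therefore

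$$\operatorname{Var}\tilde\Gamma_{Q,o}\le m\,\theta^{-m}\lambda^{6m}\,\alpha/\beta .$$

Now $\alpha/L=\lambda^{A^{l+1}}$ and $\beta/\alpha=\lambda^{(A-1)A^{l+1}-4}$. If $A$ is large in terms of $m_0$ and $B$, the variance is at most $\epsilon^2\lambda^{-4}$. Truncate the entries of $\tilde\Gamma$ to $[-\lambda^{3m},\lambda^{3m}]$; this does not increase their errors.

By Markov's inequality, for each $\omega$ we can fix the lists so that

$$\langle\xi+\bar\xi,\,|\Gamma-\tilde\Gamma|\rangle\le\epsilon/2$$

and so that they contain $O(\theta\lambda\alpha/L^2)$ tiles. Let $\mathcal S'$ consist of $\mathcal S$, these lists, and the labels of the listed tiles. The logarithm of the number of values increases by at most

$$C\,\epsilon^2\lambda^{-6m-6}L^{-1}\log(1/L). \tag{9}$$

Since $\mathcal S'$ determines $\tilde\Gamma$, inequality (8) gives

$$\mathbb E\big\|\mathbb E[\xi\mid\mathcal S']-\bar\xi\big\|_1\ge\tfrac12\epsilon\lambda^{-3m}.$$

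*Termination.* Complete $\xi/(12\lambda)$ to a probability vector by adding one coordinate. Consider the expected entropy of its conditional mean given the sketch. This quantity is nonnegative and is $O(\lambda^3\log(1/L))$. No refinement increases it. By (2), the refinement just made decreases it by at least $c\epsilon^2\lambda^{-6m-2}$.

Hence each pair $(l,m)$ causes $O(\epsilon^{-2}\lambda^{6m+5}\log(1/L))$ refinements. By (9), their total cost is $O(\lambda^{-1}L^{-1}\log^2(1/L))=o(1/L)$. So the process ends with a sketch that satisfies (7).

*Conclusion.* Outside a set of probability $o(1)$, we have $z\in\Theta$ and $\Delta_{l,m}\le\lambda\epsilon$ for all $l,m$.

Write a local variable as $f_I=f_I(\emptyset)+f_I'$. Here $f_I(\emptyset)$ is its value when $N_I=0$, taken to be zero if that event is impossible. Then $\sum_I|f_I(\emptyset)|\le\lambda^7$. Also, $f_I'$ is a function of $\omega_I(z)$ that is bounded by $3\lambda^7$ and vanishes at the empty label. Expanding the products bounds the left side of (6) by $(4\lambda^7)^{m+1}\lambda\epsilon\le\lambda^{-B}$. □

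If the summands of $X_Y$ were independent, Proposition 1 would follow at once. Lemma 3 controls only products of boundedly many factors, and their expectations may be dominated by rare large values. We remove those values one level at a time.

**Proof of Proposition 1.** Put

$$r=\lceil16/\kappa\rceil,\qquad j_0=\lceil24/\kappa\rceil,\qquad T=2j_0+1.$$

Apply Lemma 3 with $m_0=2r$ and $B=6r+10$. Discarding a further set of probability $o(1)$, we may assume that

$$\mathbb P\big(|X_Y|>\tfrac1{100}\mid\mathcal S,z\big)\le\lambda^{-\kappa}.$$

Fix such a pair $(\mathcal S,z)$; all probabilities below are conditional on it. Let $\ell=\lceil\log_2|Y|\rceil+1$ and

$$v_j=\max\big(2\cdot10^{-4},\ \lambda^{7-j\kappa/3}\big).$$

For $j=0,\dots,j_0$ we construct centered variables $(W_I)_{I\in\mathcal D_{2j}}$, local with bound $3^j$, and an event $\mathcal E_j$. For a union $G$ of cells write $W_G=\sum_{I\subset G}W_I$. We require that

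1. $\mathbb P(\mathcal E_j^c)\lesssim\ell^6\lambda^{-\kappa}$;
2. on $\mathcal E_j$, $|X_Y|\le1/100$ and each $W_I-X_I$ equals a constant;
3. $\mathbb EW_Y^2\le v_j$.

For $j=0$ take $W_I=X_I-\mathbb EX_I$ and $\mathcal E_0=\{|X_Y|\le1/100\}$. Suppose that the construction has reached $j$, and put $l=2j$.

*Moments.* For a union $G$ of cells of $\mathcal D_{l+1}$ let

$$V_G=\sum_{P\in\mathcal D_{l+1},\,P\subset G}W_P^2 .$$

Then $W_G^2-V_G$ is a sum of products $W_IW_{I'}$ in which $I$ and $I'$ have different parents. Since the $W_I$ are centered, (6) gives

$$\mathbb EW_G^2=\mathbb EV_G+o(1),\qquad \mathbb EV_G\le\mathbb EV_Y\le v_j+o(1). \tag{10}$$

Suppose now that $j<j_0$. Enumerate the cells of $\mathcal D_{l+2}$ in any order. An *interval* is a union of consecutive cells, and a *block* is a dyadic interval. Each cell lies in at most $\ell$ blocks. Each interval is a disjoint union of at most $2\ell$ blocks. We claim that for $\nu\le r$,

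$$\sum_{G_1,\dots,G_\nu\ \text{disjoint blocks}}\mathbb E\prod_{i=1}^\nu W_{G_i}^2\le(2\ell v_j)^\nu+\lambda^{-9}. \tag{11}$$

First replace the factors $W_{G_i}^2$ by $V_{G_i}$, one at a time. Expand each resulting error in the variables $W_I$, $I\in\mathcal D_l$. Every monomial has a centered factor whose parent contains none of the other cells in that monomial. A given tuple of cells arises from at most $\ell^\nu$ choices of blocks. By (6) at level $l$, the total error is $O(\ell^\nu\lambda^{-B})$.

Next, the family $(W_P^2)_{P\in\mathcal D_{l+1}}$ is local with bound $\lambda^4$. Cells $P$ lying in disjoint blocks have different parents. By (6) at level $l+1$, we can split off the factors of $\mathbb E\prod V_{G_i}$ one at a time. Since $V_Y\lesssim\lambda^6$, the total error is $O(\ell^\nu\lambda^{6\nu-B})$.

What remains is at most $(\sum_G\mathbb EV_G)^\nu\le(\ell\,\mathbb EV_Y)^\nu$. Together with (10), this proves (11).

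*Truncation.* Put $q=\lambda^{-\kappa/2}$ and $h=\sqrt{v_j/q}$. Call an interval $G$ *heavy* if $|W_G|\ge h/3$. Let $\mathcal H_\nu$ be the event that there are $\nu$ disjoint heavy intervals. A heavy interval contains a block $G$ with $|W_G|\ge h/(6\ell)\ge1$. So (11) gives

$$\mathbb P(\mathcal H_\nu)\le(72\ell^3q)^\nu+\lambda^{-9},\qquad\nu\le r. \tag{12}$$

For $P\in\mathcal D_{l+2}$ let $\tilde W_P$ be $W_P$ truncated to $[-h,h]$. The new variables are $\tilde W_P-\mathbb E\tilde W_P$; they are local with bound $3^{j+1}$. The new event is $\mathcal E_{j+1}=\mathcal E_j\setminus\mathcal H_2$. Requirement 1 follows from (12).

By requirement 2 at stage $j$, there is a constant $w$ with $|W_Y-w|\le1/100$ on $\mathcal E_j$. Since $\mathbb P(\mathcal E_j)\ge1/2$, we have $|w|\le1/100+\sqrt{2v_j}$. Therefore $|W_Y|\le h/3$ on $\mathcal E_j$.

If in addition $|W_P|>h$ for some $P$, then $P$ is heavy, and so is the interval preceding it or the interval following it. Thus no truncation occurs on $\mathcal E_{j+1}$. This proves requirement 2.

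Let $\tilde W=\sum_P\tilde W_P$. Outside $\mathcal H_r$ we have $|\tilde W|\le2rh$. To see this, single out the heavy cells. Cut each remaining stretch, from left to right, into shortest heavy intervals and a remainder that is not heavy. Altogether there are fewer than $r$ heavy pieces, and each contributes at most $h$ in absolute value to $\tilde W$. There are at most $r$ remainders, and each contributes at most $h/3$.

In all cases $|\tilde W|+|w|\lesssim\lambda^3$. Consequently

$$\operatorname{Var}\tilde W\le\mathbb E(\tilde W-w)^2\le10^{-4}+(3rh)^2\,\mathbb P(\mathcal E_{j+1}^c)+C\lambda^6\,\mathbb P(\mathcal H_r).$$

The second term is $O(\ell^6\lambda^{-\kappa/2}v_j)=o(v_{j+1})$. The third is $o(1)$, by (12) and the choice of $r$. This proves requirement 3 and completes the construction.

*Conclusion.* At stage $j_0$ we have $v_{j_0}=2\cdot10^{-4}$. By (10), $\mathbb EW_J^2\le2\cdot10^{-4}+o(1)$. So $|W_J|>1/10$ has probability at most $2/100+o(1)$. On $\mathcal E_{j_0}$, which has probability $1-o(1)$, the difference $X_J-W_J$ is a constant. Take this constant as $x(\mathcal S,z)$. □

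### 3.5 Proof of Theorem 2

*The targets.* Multiply $\chi$ by a real constant so that $\psi_0(u_0)=1$ for some $u_0$. Let $\eta\ge0$ be smooth, with integral 1 and support in $|y|\le r_0$. In (3) take

$$x_j=\big(0,(u_0-Dj)\delta\big),\qquad 1\le j\le M=\lfloor1/(2D\delta)\rfloor .$$

By Lemma 2(c), up to a negligible error,

$$Uf_\varepsilon(a,b)=\sum_j\varepsilon_j\int\eta(y)\,\psi_0\big(u_0+b/\delta-Dj+y_d+a\cdot y'\big)\,dy.$$

Fix $r_0$ small and $D$ large. Then

$$\varepsilon_j\,Uf_\varepsilon(a,b)\ge\tfrac12\qquad\text{whenever } |b-Dj\delta|\le r_0\delta. \tag{13}$$

Let $Z_0$ be the set of $z\in[0,1]^d$ for which the condition in (13) holds with some $j=j(z)$. Its measure is at least a constant $\mu_0>0$.

Suppose that for every $\varepsilon$ there is $g=g_\varepsilon\in\mathcal N_n$, with $n\le K\delta^{-d}$, such that

$$\|f_\varepsilon-g\|_{\mathcal L_p(\mathbb B)}\le c\,\delta^{(d-1)/p}. \tag{14}$$

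We derive a contradiction when $c$ and $\delta$ are small. Let $\varepsilon$ be uniformly distributed.

We have $\|g\|_{\mathcal L_p(\mathbb B)}^p\lesssim\delta^{d-1}$, so Lemma 2(d) applies. From now on set $g=0$ outside $\{|y'|\le1/2,\ |y_d|\le2\}$. This does not change $Ug$, and (14) remains true.

*Parameters.* Define $\tau$ by $K^{C_0}\tau^{2-p}=K^{-4}$. This is where $p<2$ is needed. Write $g=g^\flat+g^\sharp$, where $g^\flat=g\,1_{|g|\le\tau}$. Then

$$\|g^\flat\|_2^2\lesssim\tau^{2-p}\delta^{d-1},\qquad \|g^\sharp\|_1\le C\tau^{1-p}\delta^{d-1}\le\mu:=K^{C_1}\delta^{d-1},$$

with $C_1=C_1(d,k,p)$. Put

$$\kappa=\frac1{2C_0+2C_1+6},\qquad\lambda=K^{1/\kappa}.$$

Take $A$ and $T$ from Proposition 1, and set

$$\gamma=\frac{\kappa}{4A^{T+1}}.$$

There is no circularity, since $\kappa$, $A$ and $T$ depend only on $d,k,p$. With this choice $\alpha_T=K\delta^{3/4}\le K^{-2}/4$ for small $\delta$.

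*The hierarchy.* For $0\le l\le T$ let $\alpha_l'$ be the power of 2 in $(\alpha_l/2,\alpha_l]$. Cut the $y_1$-axis at the points of $t_0+\alpha_l'\mathbb Z$. Call a point *excluded* if, for some $l$, its first coordinate is within $\alpha_l/\lambda^4$ of a cut of level $l$.

If $t_0$ is uniform on $[0,\alpha_T']$, each point is excluded with probability $O(\lambda^{-4})$. Fix $t_0$ so that the $\mathcal L_1$ mass of $g^\sharp$ on the excluded set, averaged over $\varepsilon$, is $O(\lambda^{-4}\mu)$. Let $g^\circ$ be $g^\sharp$ set to zero on the excluded set.

Let $J^*$ be the union of the intervals of level $T$ that meet $[-\delta,\delta]$. Then $J^*\subset[-K^{-2},K^{-2}]$.

*Sampling.* We discretize $g^\circ$ by Maurey's method (see [16]). Make $N=\lfloor\lambda/L\rfloor$ independent trials. Each trial produces a point $y$ according to the sub-probability density $|g^\circ|/\mu$, and otherwise produces nothing. Round $y$ to the nearest point $\bar y$ of $\delta^3\mathbb Z^d$, and attach the sign of $g^\circ(y)$.

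Let $\omega$ be the resulting multiset. Let $Y$ consist of all signed grid points obtained by rounding non-excluded points of $\{|y'|\le1/2,\ |y_d|\le2\}$. The slope of such a point is $\bar y_1$, and its function is

$$\pm\frac\mu N\,\psi(\bar y',\bar y_d+a\cdot\bar y'+b).$$

By Lemma 2(a), this is at most $CK^{C_0+C_1+1}/\lambda\le1$ in absolute value. Since $\delta^3$ is much smaller than $\alpha_0/\lambda^4$, rounding crosses no cut, and the cuts define an $(A,T)$-hierarchy on $Y$. Let $J\subset Y$ correspond to $J^*$.

Averaging over $\varepsilon$, the trials and $z\in[0,1]^d$, we claim that

$$\mathbb E|X_Y-Ug|+\mathbb E\big|X_J-U(g\,1_{y_1\in J^*})\big|\lesssim K^{-2}. \tag{15}$$

Both differences have the same four sources, each estimated by Lemma 2(a).

- The part $g^\flat$ contributes a mean square $O(K^{C_0}\tau^{2-p})=O(K^{-4})$.
- The excluded points contribute a mean $O(K^{C_0}\delta^{-d}L\,\lambda^{-4}\mu)=O(K^{-2})$.
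- Sampling contributes a mean square $O(\mu^2N^{-1}K^{2C_0}\delta^{-2d}L)=O(K^{-4})$.
- Rounding contributes $O(\mu K^{C_0}\delta^{2-d})=O(K^{-2})$.

This proves (15). Combining it with Lemma 2(d),

$$\mathbb P\big(|X_Y|>\tfrac1{100}\big)\lesssim K^{-2}=o(\lambda^{-\kappa}). \tag{16}$$

*Reading the signs.* The target $f_\varepsilon$ is supported where $y_1\in J^*$. Split $(g-f_\varepsilon)1_{y_1\in J^*}$ at height $c$. By (14), the part above $c$ has $\mathcal L_1$ norm at most $c\,\delta^{d-1}$. The rest has squared $\mathcal L_2$ norm at most $c^2\delta^{d-1}$. Lemma 2(b) and (15) give

$$\mathbb E|X_J-Uf_\varepsilon|\lesssim c+K^{-2}.$$

Fix $c$ so small that, for small $\delta$,

$$\mathbb P\big(|X_J-Uf_\varepsilon|>\tfrac14\big)\le\mu_0/300. \tag{17}$$

If $d>2$, fix $a_2,\dots,a_{d-1}$ so that (16) and (17) remain true with their right sides multiplied by 3. This is possible by Markov's inequality. In the remaining variables $(a_1,b)$, the function attached to $\bar y$ vanishes off a strip of the form used in Section 3.4, with slope $\bar y_1$. So Proposition 1 provides a sketch $\mathcal S$ and numbers $x(\mathcal S,z)$.

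Condition on $z\in Z_0$. Then $j(z)$ is uniform on $\{1,\dots,M\}$, and $z$ is independent of $(\varepsilon,\mathcal S)$. By (13) and (17), $\varepsilon_{j(z)}X_J\ge1/4$ with probability at least $0.99$. By Proposition 1, $|X_J-x(\mathcal S,z)|\le1/10$ with probability at least $0.97-o(1)$. Hence the sign of $x(\mathcal S,z)$ equals $\varepsilon_{j(z)}$ with probability at least $9/10$.

By Section 2.2, $\mathcal S$ takes at least $2^{M/2}$ values, where $M\gtrsim1/\delta$. But a sketch takes at most $\exp(o(1/L))$ values, and $L\ge\delta$. This contradiction proves Theorem 2. □

## 4 Discussion

In the integral formula of [7], the plane waves that represent a localized function cancel exactly away from its support. The authors recalled in this connection the observation of Courant and Hilbert that plane waves obscure domains of dependence. Theorem 2 shows that a finite network pays for this cancellation. A row of at most $1/\delta$ bumps of radius $\delta$ can require more than $\delta^{-d-\gamma}$ hidden units. That exceeds, by a power of $1/\delta$, the number of cubes of side $\delta$ in the whole domain.

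Both the activation function and the depth matter. Logistic networks with one hidden layer approximate the unit ball of $W^1_1$ on a cube with mean error $O(n^{-1/d})$ [13]. So do Heaviside networks with two hidden layers and $O(n)$ connections, because they can reproduce piecewise constant functions on a grid of $n$ cubes. By Theorem 1, for $d\ge2$ a single hidden layer of Heaviside or ReLU$^k$ units cannot. This remains so even if the parameters are arbitrarily large and depend discontinuously on the target.

The argument does not give the true exponent, and the value of $\gamma$ that it produces is very small. Some deterioration near $p=2$ is unavoidable: the Sobolev embedding into $W_2^{s-d(1/p-1/2)}$, together with the upper bound for $p=2$, forces $\gamma\to0$ as $p\to2$. The exact rate remains open even for mean approximation of functions of bounded variation in the plane.
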